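# A Complete Description of Compensated Price Cycles under Several Linear Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized compensated derivatives of Partovi and Caputo are integrated along finite price paths for consumers who face $K\ge2$ linear budget equations in $M>K$ goods. With one budget, a compensated cycle of prices restores a consumer's income. With several it need not, and we determine exactly what such a cycle can do. Let finitely many consumers face common positive prices and be compensated continuously, and let their preferences be smooth in Debreu's sense, including his boundary condition. If no two of their indifference surfaces differ merely by a dilation and a translation, one price cycle takes them simultaneously to any prescribed incomes that leave their utilities unchanged. For two consumers whose surfaces are so related, the only further invariants are whether their shadow prices are proportional and, when $K=2$, the order of those prices. No genericity assumption is made. For analytic utilities, the cycle can be confined to an arbitrarily small neighborhood of the initial prices. The results are applied to points rationing. The efficient portfolio problem, whose level surfaces are quadrics, shows that convexity alone would not suffice.

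## I. INTRODUCTION

### A. Résumé of Earlier Work

Slutsky (1915) compensated a consumer for a price change by giving her the means to buy her old bundle. Applied continuously, this rule holds utility constant. With a single budget, it therefore makes income a function of current prices, whatever path they have followed. This path independence underlies the expenditure function and the integrability theory of Hurwicz and Uzawa (1971).

Goods often carry several prices, for instance in money and ration points. The resulting Slutsky relations were studied by Samuelson (1947) and by Diamond and Yaari (1972), and Aloqeili (2017) characterized solution functions of problems with several linear constraints. Partovi and Caputo (2013) extended compensation to arbitrary constraints by means of *generalized compensated derivatives* (GCD's), the directional derivatives in parameter space that annihilate every constraint function. They motivate these operators by remarking that compensated and partial derivatives differ only by a choice of coordinates. This is true at a single point, which is all their theorems require. On an open set it would require the GCD's to commute. We have found no study of their commutators, or of what can be achieved by composing them.

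Path dependence is familiar from Divisia indices (Hulten 1973), which have been described by means of connections (Malaney 1996; see Nguyen 2021 for a critical account of later work). That literature concerns a single budget, for which there is no path dependence along an indifference surface.

The closest mathematical results are generic ones. Agrachev, Baryshnikov, and Sarychev (2016) showed that a generic finite ensemble of control systems can be steered exactly by a common control. Agrachev and Sarychev (2020) did the same for finitely many points moved by one generic system. Hubicska, Matveev, and Muzsnay (2021) showed, by generating jets of vector fields, that an open dense set of Finsler metrics has infinite-dimensional holonomy. Such theorems decide nothing about a given utility function, and GCD's are not generic vector fields, since they conserve utility. We borrow the use of jets, but obtain an exact answer for every population with smooth preferences.

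### B. Compensated Price Cycles

Suppose that several consumers face the same $K$ price vectors, that each has her own $K$ incomes, and that every income is continuously adjusted by Slutsky's rule. The prices wander and return to their initial values. *Which profiles of incomes can result?*

Each utility level is conserved. There is one other evident restriction. Call two consumers *Gorman equivalent* if the indifference surface of one is obtained from that of the other by a positive dilation and a translation (cf. Gorman 1953). The shadow prices of such consumers obey the same law of motion, so they can neither merge nor separate. For $K=2$, where they move on a line, they cannot cross.

Our main result, Theorem 2, is that for smooth preferences and $2\le K<M$ there is no other restriction. The number of consumers may be arbitrarily large compared with the number of prices.

In §IIA we compute the commutators of the GCD's. In §IIB we show that, for one consumer, infinitesimal cycles realize every jet of a vector field on the set of incomes of given utility. In §IIC we show that two consumers move in lockstep only for the reason just described. In both sections the difficult case ends by showing that an indifference surface would have to be a quadric, which the boundary condition forbids. The main theorem is assembled in §IID and applied in §III.

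## II. DEVELOPMENT OF THE MAIN RESULTS

### A. Geometry of Compensated Cycles

Throughout, $2\le K<M$, "smooth" means $C^\infty$, and $\Gamma$ is the open positive orthant of $\mathbb R^M$. A smooth utility function $U:\Gamma\to\mathbb R$ is *regular* if it satisfies the standard conditions of Debreu (1972):

- $\nabla U(x)\in\Gamma$ for all $x$;
- the Hessian $U''(x)$ is negative definite on $\nabla U(x)^\perp$;
- each set $\{x:U(x)\ge U(x_0)\}$ is closed in $\mathbb R^M$.

Cobb–Douglas utilities are regular, as are CES utilities with elasticity of substitution below one.

Let $\mathcal P$ be the set of $K\times M$ matrices of rank $K$ whose rows $p^1,\dots,p^K$ lie in $\Gamma$. It is connected, because the matrices of lower rank form an algebraic set of codimension $M-K+1\ge2$. For $P\in\mathcal P$ and $m\in P\Gamma$, consider the multiple-constraint model of Partovi and Caputo (2013, §IIIB),

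$$\max_x\ U(x)\quad\text{s.t.}\quad Px=m. \tag{1}$$

It has a unique solution $x(P,m)$, which is smooth and is characterized by feasibility and $\nabla U(x)=P^T\lambda$. The value function $V$ satisfies $\nabla_mV=\lambda$. We call $q=P^T\lambda$ the *shadow price vector*. The GCD in the direction of a $K\times M$ matrix $A$ is

$$D_A=\sum_{k,j}A_{kj}\Big(\frac{\partial}{\partial p^k_j}+x_j\frac{\partial}{\partial m^k}\Big).$$

Accordingly, a piecewise smooth path $(P(t),m(t))$ is *compensated* if

$$\dot m=\dot Px,\qquad\text{equivalently}\qquad P\dot x=0. \tag{2}$$

Along such a path $\nabla U\cdot\dot x=\lambda\cdot P\dot x=0$. We may therefore fix the consumer's indifference surface $S$, with upper contour set $S^+$.

For $q\in\Gamma$ put $e(q)=\min_{x\in S}q\cdot x$. We use three standard facts: the minimizer is $\nabla e(q)$, this map is a diffeomorphism from the rays of $\Gamma$ onto $S$, and $e''(q)$ is negative semidefinite with kernel $\mathbb Rq$. The bundles of $S$ that can be chosen at prices $P$ form the set

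$$F(P)=\{x\in S:\nabla U(x)\in\operatorname{row}P\}.$$

This set has two useful descriptions. Through $m=Px$ it is a level surface of $V(P,\cdot)$, with tangent space $\lambda^\perp$. Through the shadow prices it is the set $\Pi(P)$ of rays in $\Gamma\cap\operatorname{row}P$, which is an open convex polytope of dimension $n=K-1$.

Equation (2) can be solved along any compact piecewise smooth path in $\mathcal P$. Indeed $\frac{d}{dt}(p^1\cdot x)=\dot p^1\cdot x\le C\,p^1\cdot x$ for some constant $C$, so $x$ remains in a compact part of the closed set $S$. Each price path from $P$ to $P'$ thus defines a diffeomorphism $F(P)\to F(P')$, which we call *transport*.

Next we compute the commutators. Let the columns of $J$ be a basis of $\ker P$, and put $\Sigma=J(J^TU''J)^{-1}J^T$. This matrix is negative semidefinite with kernel $\operatorname{row}P$. Applying $D_A$ to the first-order conditions gives

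$$U''D_Ax=A^T\lambda+P^TD_A\lambda,\qquad PD_Ax=0,$$

so that $D_Ax=\Sigma A^T\lambda$. (The comparative statics matrix of Partovi and Caputo for this model has the blocks $\lambda^k\lambda^l\Sigma$.) Moreover,

$$[D_A,D_B]=(BD_Ax-AD_Bx)\cdot\nabla_m .$$

Take $\nu\notin\operatorname{row}P$ and $a,b\in\mathbb R^K$, and set $A=a\nu^T$ and $B=b\nu^T$. The commutator is then

$$R_{ab}=(\nu^T\Sigma\nu)\,\big[(a\cdot\lambda)\,b-(b\cdot\lambda)\,a\big]\cdot\nabla_m,\qquad \nu^T\Sigma\nu<0. \tag{3}$$

These fields change incomes at fixed prices, and they span $\lambda^\perp$. In particular, no change of parameters turns a complete set of GCD's into partial derivatives.

Now take $N$ consumers with regular utilities $U_i$ and fixed surfaces $S_i$. A *state* is a point $(P,x_1,\dots,x_N)$ with $x_i\in F_i(P)$. The states form a connected manifold $\mathcal X$. Each compactly supported vector field $v$ on $\mathcal P$ lifts by (2) to a complete vector field $D_v$ on $\mathcal X$. Let $\mathcal G$ be the group generated by the flows of these lifts.

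The orbit theorem (Sussmann 1973) states that each orbit of $\mathcal G$ is a connected immersed submanifold whose tangent spaces are spanned by the fields $\Phi_*D_v$, $\Phi\in\mathcal G$. A compensated path follows a time-dependent combination of fields tangent to the orbits, so it is a piecewise smooth path in one orbit. The orbits are thus exactly the sets of mutually reachable states.

Every element of the Lie algebra generated by the fields $\Phi_*D_v$ is tangent to the orbits. Its price component depends only on $P$, and its $i$th component only on $(P,x_i)$. Take the elements whose price component vanishes at a given $P$, and restrict them to the states over $P$. They form a Lie algebra $\mathfrak h(P)$ of $N$-tuples $X=(X_1,\dots,X_N)$, where $X_i$ is a vector field on $F_i(P)$. We call it the *holonomy algebra*. The construction gives the following properties.

- **(H1)** An element of $\mathcal G$ that moves $P$ to $P'$ carries $\mathfrak h(P)$ onto $\mathfrak h(P')$. So does transport along any immersed price path, since such a path is locally an integral curve of some $v$.
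- **(H2)** Deleting consumers maps $\mathfrak h(P)$ onto the holonomy algebra of those who remain.
- **(H3)** The tangent space of an orbit is the direct sum of the compensated directions and the values of $\mathfrak h(P)$.
- **(H4)** The $N$-tuple of the fields (3), with common $a,b,\nu$, lies in $\mathfrak h(P)$.

For $N=1$, (H3) and (H4) show that every orbit is open. Since $\mathcal X$ is connected, we obtain

**Lemma 1.** *For one consumer with regular utility, $\mathcal G$ acts transitively on the states of a given utility level.*

### B. A Single Consumer

We shall show that the holonomy algebra of one consumer contains fields with arbitrary Taylor polynomials. This requires a notion from affine geometry.

Consider a hypersurface of dimension at least two, with definite second fundamental form, in an affine space. Near a given point, choose affine coordinates in which it is a graph

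$$z=\psi(w)=\psi_2(w)+\psi_3(w)+O(|w|^4),$$

where $\psi_r$ is homogeneous of degree $r$ and $\psi_2$ is positive definite. Call the point a *quadric point* if $\psi_2$ divides $\psi_3$. Tilting the $z$-axis adds a multiple of $\psi_2$ to $\psi_3$, so the definition does not depend on the coordinates. We use three facts.

- **(Q1)** A connected hypersurface of this kind lies in a quadric if and only if all its points are quadric points. This is the Maschke–Pick–Berwald theorem (see Nomizu and Sasaki 1994).
- **(Q2)** For a section by a transversal affine subspace, the forms $\psi_2,\psi_3$ are the restrictions of the original ones. To see this, take the $z$-axis in that subspace.
- **(Q3)** If $\psi_2$ does not divide $\psi_3$, the same holds on some two-dimensional subspace. Indeed $\psi_2$ is squarefree, so it has a complex zero that is not a zero of $\psi_3$. The real and imaginary parts of this zero span the required plane.

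Suppose that a regular indifference surface lay in a quadric. Being closed and connected, with definite second fundamental form, it would be an ellipsoid, an elliptic paraboloid, or one sheet of a two-sheeted hyperboloid. Its inward normals would then fill the punctured space, an open half-space, or an open elliptic cone. They actually fill $\Gamma$, which is none of these because $M\ge3$. By (Q1), we have

**Lemma 2.** *Every indifference surface of a regular utility in $M\ge3$ goods contains a point that is not a quadric point.*

By Lemma 1 and (H1), it suffices to study the holonomy algebra at one state. We do this in four steps.

*Step 1: Choice of the state.* Let $x_0\in S$ be given by Lemma 2. Choose a subspace $T\subset T_{x_0}S$ of dimension $d=M-K+1\ge2$ containing a plane as in (Q3). The annihilator of $T$ has dimension $K-1$ and contains $p^1=\nabla U(x_0)\in\Gamma$. It therefore has a basis $p^1,p^3,\dots,p^K$ in $\Gamma$. Any $p^2\in\Gamma$ outside it completes a matrix $P_0\in\mathcal P$. Put

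$$E=\{x:\ p^k\cdot x=p^k\cdot x_0,\ k=3,\dots,K\},$$

with $E=\mathbb R^M$ if $K=2$. Near $x_0$, the section $S\cap E$ is a hypersurface of $E$ with tangent space $T$. By (Q2), $x_0$ is not a quadric point of it.

Let $\mathcal P'\subset\mathcal P$ consist of the matrices that agree with $P_0$ in rows $3,\dots,K$. Repeat the construction of §IIA over $\mathcal P'$. Compactly supported fields on $\mathcal P'$ extend to $\mathcal P$, so we obtain subalgebras $\mathfrak a(P)\subset\mathfrak h(P)$ for $P\in\mathcal P'$. Their elements annihilate $m^3,\dots,m^K$.

At $(P_0,x_0)$ we have $\lambda=(1,0,\dots,0)$. Near this state, therefore, $m^2,\dots,m^K$ are coordinates on $F(P)$, and $C(P)=F(P)\cap E$ is a curve to which $\mathfrak a(P)$ is tangent.

*Step 2: An alternative on the curve.* Let $\Lambda$ be the set of finite orders of vanishing at $x\in C(P)$ of the restrictions of $\mathfrak a(P)$ to $C(P)$. The field (3), with $a,b$ the first two coordinate vectors, belongs to $\mathfrak a(P_0)$ and is nonzero at $x_0$. Hence $0\in\Lambda$. It also follows that the orbit of $(P_0,x_0)$ over $\mathcal P'$ contains all nearby pairs $(P,x)$ with $x\in C(P)$, so $\Lambda$ is the same at all of them.

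On a curve, fields of distinct orders $r$ and $r'$ have a commutator of order $r+r'-1$. Thus either $\Lambda$ contains every nonnegative integer, or $\Lambda=\{0,\dots,r-1\}$ with $r\le3$.

Assume the second case. Fields of orders $0,\dots,r-1$ have nonzero Wronskian near the point. Their Wronskian with any further field vanishes there, since otherwise the order $r$ would occur at a nearby point. The restricted algebra is therefore locally of dimension $r$.

By Lie's classification of transitive finite-dimensional algebras on a line (see Olver 1995, Ch. 2), there is a local coordinate $\rho$ in which the algebra is spanned by $\partial_\rho,\dots,\rho^{r-1}\partial_\rho$. Any two such coordinates differ by a fractional linear map. By (H1), transport carries such coordinates to such coordinates. Transporting one from $C(P_0)$ along segments, we may take $\rho$ smooth in $(P,x)$.

*Step 3: The second case is impossible.* Write $S\cap E$ near $x_0$ as $z=\psi(w)$, and let $\varphi(y)$, $y\in\mathbb R^d$, be the local Legendre transform of $\psi$. Use $y=\nabla\psi(w)$ as a coordinate on the surface. The shadow price at the point $x(y)$, restricted to the directions of $E$, is proportional to the linear function $q_y=z-y\cdot w$. Moreover,

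$$q_y\cdot\big(x(y')-x(y)\big)=\varphi(y)-\varphi(y')+(y'-y)\cdot\nabla\varphi(y'). \tag{4}$$

The point $x(y)$ lies in $C(P)$ exactly when $q_y$ is a combination of the restrictions of $p^1$ and $p^2$. Hence $C(P)$ is a piece of a straight line in the coordinate $y$. Every line near the initial one arises in this way, from a matrix $P\in\mathcal P'$ that we choose smoothly in terms of the line.

On the line $y+s\tau$ put $\phi(s)=\varphi(y+s\tau)$ and $\phi_r=\phi^{(r)}(0)$. With $y'=y+s\tau$, the quantity (4) becomes a function $B(s)$ with $B(0)=0$ and $B'(s)=s\phi''(s)$. Thus

$$\theta=\operatorname{sgn}(s)\sqrt{2B(s)}$$

is a smooth coordinate on the line near $y$.

When the line is turned about $y$, the function $q_y$ remains a combination of the restricted prices. Equation (2) then gives $q_y\cdot\dot x=0$, so transport preserves $\theta$. The Schwarzian derivative $\{\rho;\theta\}=\rho'''/\rho'-\frac32(\rho''/\rho')^2$ is unaffected by fractional linear changes of $\rho$. It follows that

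$$\{\rho;\theta\}=G_0(y)+G_1(y)\,\theta+O(\theta^2),$$

with coefficients that do not depend on $\tau$.

Let $\Psi(y,\tau)$ be the value of $\{\rho;s\}$ at $s=0$. It is smooth, and the chain rule for Schwarzian derivatives gives

$$\Psi(y+s\tau,\tau)=\{\rho;\theta\}\,\theta'(s)^2+\{\theta;s\}. \tag{5}$$

Put $\alpha=\phi_3/\phi_2$, $\beta=\phi_4/\phi_2$, and $\gamma=\phi_5/\phi_2$. From

$$2B=\phi_2s^2\big(1+\tfrac23\alpha s+\tfrac14\beta s^2+\tfrac1{15}\gamma s^3+\cdots\big)$$

we get $\theta=\sqrt{\phi_2}\,(s+t_2s^2+t_3s^3+t_4s^4+\cdots)$, where

$$t_2=\frac\alpha3,\qquad t_3=\frac\beta8-\frac{\alpha^2}{18},\qquad t_4=\frac\gamma{30}-\frac{\alpha\beta}{24}+\frac{\alpha^3}{54}.$$

Consequently,

$$\begin{aligned}\{\theta;s\}&=6(t_3-t_2^2)+24(t_4-2t_2t_3+t_2^3)s+O(s^2)\\&=\big(\tfrac34\beta-\alpha^2\big)+\big(\tfrac45\gamma-3\alpha\beta+\tfrac{20}9\alpha^3\big)s+O(s^2).\end{aligned}$$

The terms of orders zero and one in (5) now read

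$$\Psi=G_0\phi_2+\tfrac34\beta-\alpha^2, \tag{6}$$

$$\tau\cdot\nabla_y\Psi=G_1\phi_2^{3/2}+\tfrac43G_0\phi_3+\tfrac45\gamma-3\alpha\beta+\tfrac{20}9\alpha^3. \tag{7}$$

Equation (6) shows that $G_0$ is smooth. The operator $\tau\cdot\nabla_y$ sends $\phi_2$ to $\phi_3$, $\alpha$ to $\beta-\alpha^2$, and $\beta$ to $\gamma-\alpha\beta$. Apply it to (6), compare with (7), and multiply by $180\phi_2^3$. The result is

$$9\phi_2^2\phi_5-45\phi_2\phi_3\phi_4+40\phi_3^3=180\,\phi_2^3\Big[(\tau\cdot\nabla G_0)\phi_2-\tfrac13G_0\phi_3-G_1\phi_2^{3/2}\Big]. \tag{8}$$

The left side is Monge's classical expression, whose vanishing characterizes conics.

Set $y=0$. Each $\phi_r$ is a homogeneous polynomial of degree $r$ in $\tau$, and (8) holds on an open set of $\tau$. The form $\phi_2$ is definite in $d\ge2$ variables, so it is irreducible over $\mathbb R$. Its square root is therefore not rational, which forces $G_1(0)=0$. Then (8) is a polynomial identity, and it shows that $\phi_2$ divides $\phi_3^3$. Hence $\phi_2$ divides $\phi_3$.

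With $H=\psi''(0)$, however, the Legendre transformation gives $\phi_2=2\psi_2(H^{-1}\tau)$ and $\phi_3=-6\psi_3(H^{-1}\tau)$. So $x_0$ would be a quadric point of $S\cap E$, contrary to Step 1. We conclude that $\Lambda$ contains every nonnegative integer.

*Step 4: From the curve to all jets.* Use the centered incomes $m^2,\dots,m^K$ as coordinates $u_1,\dots,u_n$ on $F(P_0)$. The elements of $\mathfrak a(P_0)$ have the form $f(u)\partial_1$, and $C(P_0)$ is the $u_1$-axis.

Let $\mathfrak g_r$ be the space of degree-$r$ Taylor terms of those elements of $\mathfrak h(P_0)$ that vanish to order at least $r$ at $x_0$. Then $[\mathfrak g_r,\mathfrak g_{r'}]\subset\mathfrak g_{r+r'-1}$. It suffices to show that each $\mathfrak g_r$ contains all homogeneous fields of degree $r$. For $r=0$ this follows from (3).

Choose $Y\in\mathfrak a(P_0)$ of order one on the axis. After rescaling $Y$ and adding a combination of $u_2,\dots,u_n$ to $u_1$, its linear part is $u_1\partial_1$.

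For $r\ge2$, consider $\operatorname{ad}Y$ on the $r$-jets of fields $f\partial_1$ with $f(0)=0$. It is triangular with respect to degree, with diagonal entry $j_1-1$ on the monomial $u_1^{j_1}\cdots u_n^{j_n}\partial_1$. Hence $r-1$ is a simple eigenvalue, with eigenvector $u_1^r\partial_1$. The corresponding spectral projection is a polynomial in $\operatorname{ad}Y$. It therefore preserves the jets of elements of $\mathfrak a(P_0)$ and commutes with restriction to the axis. Applied to an element of order $r$ on the axis, it gives a nonzero result. Thus

$$u_1^r\partial_1\in\mathfrak g_r\qquad\text{for every } r\ge1.$$

This finishes the case $n=1$, so let $n\ge2$. For $a,b\in\lambda^\perp$, the field (3) vanishes at $x_0$. Its linear part is a nonzero multiple of

$$\delta m\mapsto(a^TV_{mm}\delta m)\,b-(b^TV_{mm}\delta m)\,a.$$

The form $V_{mm}$ is negative definite on $\lambda^\perp$, because there $\delta m^TV_{mm}\delta m=\delta x^TU''\delta x$ with $\delta x\perp\nabla U$. So $\mathfrak g_1$ contains the orthogonal algebra $\mathfrak{so}(n)$ of this form.

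It also contains the rank-one map $u_1\partial_1$. The symmetric part of this map has trace one. It is not scalar, since a nonzero scalar plus a skew map is invertible. The traceless symmetric maps form a nontrivial irreducible $\mathfrak{so}(n)$-module, so $\mathfrak g_1=\mathfrak{gl}(n)$.

Each $\mathfrak g_r$ is therefore invariant under linear maps near the identity. It contains $\ell(u)^rv$ for all linear forms $\ell$ near $u_1$ and all constant fields $v$ near $\partial_1$, and these span the homogeneous fields of degree $r$. We have proved

**Theorem 1.** *Let $2\le K<M$, and consider one consumer with regular utility. For every $P\in\mathcal P$, every $x\in F(P)$, and every $r\ge0$, each $r$-jet at $x$ of a vector field on $F(P)$ is the jet of an element of $\mathfrak h(P)$.*

### C. A Pair of Consumers

Consumers $i$ and $j$ are Gorman equivalent if $S_j=cS_i+b$ for some $c>0$ and $b\in\mathbb R^M$. This means that $\nabla e_j=c\nabla e_i+b$. In terms of shadow prices, (2) reads $Pe''(q)\dot q=0$, so equivalent consumers have the same transport maps $\Pi(P)\to\Pi(P')$. We call them *twins* at a state if, in addition, their shadow prices are proportional. Both being twins and not being twins persist along compensated paths.

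Take two consumers who are not twins at a state $(P,x_1,x_2)$. We shall find $X\in\mathfrak h(P)$ with $X_1(x_1)=0$ and $X_2(x_2)\ne0$.

Suppose there is none. By (H4), the space of values of $\mathfrak h(P)$ projects onto the tangent space of each $F_i(P)$. Under our supposition it therefore has dimension exactly $n$. By (H3), the same is true at every state of the orbit $\mathcal O$. Hence $\mathcal O$ projects by a local diffeomorphism to each one-consumer state space $\mathcal X_i$. By Lemma 1, both projections are onto.

Write $q_i=\nabla U_i(x_i)$, and let $\mathcal O_{\ne}$ be the open subset of $\mathcal O$ on which $q_1$ and $q_2$ are not proportional. There are three cases.

*Case 1: $\mathcal O_{\ne}$ is empty.* Take any $q\in\Gamma$ and any $P$ with $q\in\operatorname{row}P$. Under compensation the two shadow prices follow a common path of rays, so

$$Pe_1''(q)\dot q=Pe_2''(q)\dot q=0.$$

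As $\dot P$ varies, $\dot q=\dot P^T\lambda+P^T\dot\lambda$ takes every value modulo $\operatorname{row}P$. Thus the definite forms $e_1''$ and $e_2''$ on $\mathbb R^M/\mathbb Rq$ assign the same orthogonal complement to $\operatorname{row}P/\mathbb Rq$. Every $n$-dimensional subspace of the quotient arises in this way, and $1\le n\le M-2$. The two forms consequently have the same orthogonal pairs of vectors, so $e_2''=c(q)e_1''$ with $c(q)>0$.

Symmetry of third derivatives gives $(v\cdot\nabla c)\,e_1''w=(w\cdot\nabla c)\,e_1''v$ for all $v,w$. Since $e_1''$ has rank at least two, $c$ is constant. Hence $\nabla e_2=c\nabla e_1+b$, and the consumers are twins, a contradiction.

*Case 2: $\mathcal O_{\ne}$ is nonempty and $K\ge3$.* At a state of $\mathcal O_{\ne}$, the multiplier vectors $\lambda_1,\lambda_2$ are independent. Choose independent $a,b\perp\lambda_1$ with $a\cdot\lambda_2\ne0$. The field (3) then vanishes for the first consumer and not for the second. This is impossible, since $\mathcal O\to\mathcal X_1$ is a local diffeomorphism.

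*Case 3: $\mathcal O_{\ne}$ is nonempty and $K=2$.* We show that every point of $S_2$ is a quadric point.

Any motion in $\mathcal X_1$ with $x_1$ fixed is compensated, and its lift to $\mathcal O$ is the joint compensated motion. Along that lift $q_1\in\operatorname{row}P$, so $q_1\cdot x_2$ is constant. Since $\mathcal X_1\to S_1$ is a submersion, near each state of $\mathcal O$ there is a relation

$$q_1\cdot x_2=f(q_1). \tag{9}$$

Here $f$ is smooth, and we extend it to be homogeneous of degree one. Its germ at $q_1$ is locally constant, hence constant, along paths in $\mathcal O$ with $x_1$ fixed.

Fix a state of $\mathcal O_{\ne}$, and put

$$\bar x=\nabla f(q_1),\qquad C=\{x\in S_2:q_1\cdot x=f(q_1)\}.$$

By Euler's relation, $\bar x$ lies in the hyperplane of $C$. Since $q_2$ is not proportional to $q_1$, we have $f(q_1)>e_2(q_1)$. Thus $C$ is a transversal section bounding a compact convex body of dimension $M-1$. In particular, it is connected.

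Every point of $C$ can be reached as the second bundle while $x_1$ stays fixed. First deform $P$, among the positive bases of its row space, until its rows are $q_1,q_2$ in a suitable order. This moves neither bundle. Then move $x_2$ along $C$, using $q_1$ and $\nabla U_2(x_2)$ as the rows. This motion satisfies (2), and $\ker P=T_{x_2}C$ throughout.

At any state so reached, exchanging the roles of the consumers gives $x_1$ an arbitrary velocity $w\in\ker P$ while $x_2$ stays fixed. Differentiating (9), we find

$$w^TU_1''(x_1)(x_2-\bar x)=0\qquad\text{for all }x_2\in C,\ w\in T_{x_2}C.$$

The function $(x-\bar x)^TU_1''(x_1)(x-\bar x)$ is therefore constant on $C$. Since $U_1''(x_1)$ is definite on $q_1^\perp$, *the section $C$ is an ellipsoid with center $\bar x$.*

Now consider the volume of the cap $\{x\in S_2^+:q_1\cdot x\le q_1\cdot x_2\}$. It is continuous on $\mathcal O$ and positive exactly on $\mathcal O_{\ne}$. By (9), its rate of change on $\mathcal O_{\ne}$ is

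$$\frac1{|q_1|}\int_{\operatorname{conv}C}\dot q_1\cdot(\bar x-x)\,dx=0.$$

A positive level set of the volume is thus both open and closed. Since $\mathcal O$ is connected, $\mathcal O=\mathcal O_{\ne}$.

Because $\mathcal O\to\mathcal X_2$ is onto, every hyperplane in every tangent space of $S_2$ is tangent to an ellipsoidal section. If $M\ge4$, then (Q1)–(Q3) show that every point of $S_2$ is a quadric point.

For $M=3$ we use a classical argument with intersecting conics, of the kind found in characterizations of ellipsoids by their sections (cf. Bianchi and Gruber 1987). Fix any state of $\mathcal O$. For $q$ near $q_1$, the plane $q\cdot x=f(q)$ cuts $S_2$ in an ellipse $C_q$. The equation of this plane is

$$q\cdot(x-\bar x)=f(q)-q\cdot\bar x=O(|q-q_1|^2).$$

Let $v_1,v_2,v_3$ be the vertices of an equilateral triangle centered at the origin of $q_1^\perp$. Consider the four planes given by $q_1$ and by $q^{(j)}=q_1+\epsilon v_j$. Any three of their normals form a matrix with inverse $O(1/\epsilon)$. Those three planes therefore meet in one point, within $O(\epsilon)$ of $\bar x$. For small $\epsilon$ this point is interior to $S_2^+$.

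It follows that any two of the four ellipses meet in exactly two points, and that no three have a common point. This remains true when $q_1$ is replaced by a sufficiently close $q$, with the $q^{(j)}$ held fixed.

Choose a nonzero polynomial of degree at most two that vanishes at the six intersection points of the three ellipses $C_{q^{(j)}}$ and at one further point on each. These are nine conditions on ten coefficients. The polynomial has five zeros on each of the three ellipses, so it vanishes on them. It then has six zeros on every nearby $C_q$ and vanishes there too. Those sections cover a neighborhood of $x_2$ in $S_2$, because $\mathcal O\to S_2$ is open. Thus $x_2$, which was arbitrary, is a quadric point.

For every $M$, then, Case 3 contradicts Lemma 2. We have proved

**Lemma 3.** *Let $2\le K<M$. If two consumers with regular utilities are not twins at $(P,x_1,x_2)$, then some $X\in\mathfrak h(P)$ satisfies $X_1(x_1)=0$ and $X_2(x_2)\ne0$.*

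### D. The Main Theorem

We pass from pairs to populations by a standard argument with simple modules. Fix a state of $N$ consumers, no two of whom are twins. Let $\mathcal W_i$ be the Lie algebra of formal Taylor series at $x_i$ of vector fields on $F_i(P)$. Let $\mathcal W_i^*$ be the space of linear functionals on $\mathcal W_i$ that depend on a finite jet. The full algebraic dual of $\mathcal W_i^*$ is $\mathcal W_i$. The algebra $\mathfrak h(P)$ acts on $\mathcal W_i^*$ by

$$(X\ell)(Y)=-\ell([X_i,Y]).$$

Each module $\mathcal W_i^*$ is simple. Indeed $X\ell$ depends only on a finite jet of $X_i$, so by Theorem 1 and (H2) a submodule is invariant under all of $\mathcal W_i$. The annihilator of a proper submodule is then a nonzero ideal of $\mathcal W_i$. Repeated commutators with constant fields produce an element of this ideal that is nonzero at $x_i$. In suitable formal coordinates that element is $\partial_1$, and $[\partial_1,\mathcal W_i]=\mathcal W_i$. The ideal is therefore everything, and the submodule is zero.

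These modules are pairwise nonisomorphic. For $i\ne j$, Lemma 3 and (H2) give $X$ with $X_i(x_i)=0$ and $X_j(x_j)\ne0$. On $\mathcal W_i^*$, this $X$ does not raise the order of a functional, so the iterates of each functional span a finite-dimensional space. On $\mathcal W_j^*$, it raises the order of every nonzero functional by exactly one.

Now consider the space of relations

$$\mathcal R=\Big\{(\ell_1,\dots,\ell_N):\ \sum_i\ell_i(X_i)=0\ \text{ for all }X\in\mathfrak h(P)\Big\}.$$

It is a submodule of a direct sum of pairwise nonisomorphic simple modules, so it is a sum of some of them. By Theorem 1 it contains none, and hence $\mathcal R=0$. In particular, the values of $\mathfrak h(P)$ fill the tangent space of $\prod_iF_i(P)$. By (H3), the orbit is open. It follows that the orbits in the open set $\mathcal X^\circ$ of states without twins are exactly its connected components.

It remains to identify those components. After transporting one of two given states, we may assume that both have the same prices $P$. The part of $\mathcal X^\circ$ over $P$ is $\Pi(P)^N$ with the diagonals of equivalent pairs removed.

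For $K\ge3$ these diagonals have codimension at least two, and their complement is connected. For $K=2$ the polytope is an interval. The order of two shadow prices in it is given by the sign of $\det(\lambda_i,\lambda_j)$. For equivalent consumers who are not twins, this determinant never vanishes along a compensated path, so its sign is conserved. Prescribing these signs defines a convex subset of $\Pi(P)^N$.

Finally, if twins are present, we retain one consumer from each class of twins. The others follow their representative. This completes the proof of our main result.

**Theorem 2.** *Let $2\le K<M$, and let $N$ consumers with regular utilities solve (1) at common prices. There is a piecewise smooth price path in $\mathcal P$ along which compensation carries $(P,m_1,\dots,m_N)$ to $(P',m_1',\dots,m_N')$ if and only if the following conditions hold.*

*(i) Every consumer has the same utility in both situations.*

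*(ii) For each pair whose indifference surfaces at these utilities are Gorman equivalent, $\lambda_i$ and $\lambda_j$ are proportional in both situations or in neither.*

*(iii) If $K=2$, then for each such pair $\det(\lambda_i,\lambda_j)$ has the same sign in both situations.*

*In particular, if no two consumers are Gorman equivalent, a single compensated price cycle takes them to any prescribed incomes that satisfy (i).*

The path in Theorem 2 may range widely. Since the constraints are equations, its multipliers may also change sign. Both features can be removed when the utilities are real analytic.

For analytic vector fields, the tangent space of an orbit is spanned by the fields and their iterated commutators (Nagano 1966). The fields $D_A$ are then analytic, and they have the same orbits as the $D_v$. Together with their commutators they therefore span the tangent space everywhere on $\mathcal X^\circ$. By the Chow–Rashevskii theorem, any two points of a connected open subset of $\mathcal X^\circ$ are joined by a compensated path inside that subset (see Agrachev and Sachkov 2004, Ch. 5).

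The rays with positive multipliers form an open convex part of $\Pi(P)$, to which the preceding connectedness argument applies unchanged. Removing twins as before, we obtain

**Corollary A.** *Suppose that the regular utilities in Theorem 2 are real analytic, that $P'=P$, and that (i)–(iii) hold. Then the cycle can be confined to any given neighborhood of $P$. If all multipliers are positive in both situations, they can also be kept positive throughout, so that the conclusion holds for the inequality constraints $Px\le m$.*

## III. APPLICATIONS

### A. Points Rationing

Suppose that goods are priced in money and in one or more kinds of nontransferable points, and that each consumer's allowances are indexed to the cost of her current purchases. By (2),

$$\frac{\dot m^k}{m^k}=\frac{\dot p^k\cdot x}{p^k\cdot x}.$$

Each allowance thus follows its own Divisia price index. Theorem 2 describes all the values that these $NK$ indices can take after a cycle. It applies, for example, to Cobb–Douglas consumers with pairwise different exponents, normalized to sum to one. No two of them are Gorman equivalent, because their expenditure functions and the coordinate functions $q_j$ are distinct monomials, hence linearly independent.

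Rationing is inefficient when consumers have different shadow prices, and the usual remedy is a market in points. Choosing a common terminal ray in Theorem 2 shows that a price cycle can have the same effect.

**Property (i)** *If the consumers are regular and no two are Gorman equivalent, then for every $q\in\Gamma\cap\operatorname{row}P$ some compensated cycle makes all shadow prices proportional to $q$. The resulting allocation is Pareto efficient for its aggregate bundle. By contrast, no cycle equalizes the shadow prices of equivalent consumers who are not already twins.*

Consider also the aggregate $\sum_im_i$ as a function on $\prod_iF_i(P)$. Its derivative has range $\sum_i\lambda_i^\perp$, which is all of $\mathbb R^K$ unless the multiplier vectors are all proportional. Since orbits without twins are open, we have

**Property (ii)** *If the consumers are regular, no two are twins, and their shadow prices are not all proportional, then some compensated cycle lowers all $K$ aggregate allowances, and another raises them all. No utility changes in either case.*

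### B. Efficient Portfolios

Partovi and Caputo also treat the minimization of a variance $x^T\sigma x$ subject to $Px=m$, with both constraint vectors regarded as parameters. Let $\sigma$ be positive definite. The level surfaces are then ellipsoids, so the conclusion of Lemma 2 fails.

The conclusion of Theorem 2 fails with it. The first-order conditions give $\sigma x_i\in\operatorname{row}P$ for every investor, while compensation gives $\dot x_i\in\ker P$. Hence

$$\frac{d}{dt}\big(x_i^T\sigma x_j\big)=\dot x_i^T\sigma x_j+x_i^T\sigma\dot x_j=0.$$

Furthermore $x=\sigma^{-1}P^T(P\sigma^{-1}P^T)^{-1}m$, so (2) is linear in $m$.

**Property (iii)** *In the efficient portfolio problem with a common positive definite $\sigma$, compensation conserves the covariance of every pair of portfolios. Each cycle acts on $m$ by a linear map preserving $m^T(P\sigma^{-1}P^T)^{-1}m$.*

A quadratic approximation to a regular utility therefore introduces conservation laws that the original problem does not have.

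## IV. CONCLUDING REMARKS

The comparative statics matrix describes compensation at a single point, and in that respect the models with one and with several budgets look much alike. Along finite paths they differ sharply. With one budget, the terminal prices determine the outcome. With several, and with regular preferences, the outcome is restricted only by the conditions of Theorem 2. Any use of compensated demand in such a model must therefore specify a price path, or else a different rule of compensation.

Our results concern finitely many consumers and linear constraints whose coefficients can all vary. They establish the existence of a cycle but give no bound on its length. It would be useful to know how that length grows with the population, and what replaces Gorman equivalence under the nonlinear constraints for which GCD's were devised.

## REFERENCES

**Agrachev, A., Baryshnikov, Yu., and Sarychev, A.** "Ensemble Controllability by Lie Algebraic Methods." *ESAIM: Control, Optimisation and Calculus of Variations*, 2016, 22(4); arXiv:1603.07133.

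**Agrachev, A. and Sachkov, Yu.** *Control Theory from the Geometric Viewpoint.* Berlin: Springer, 2004.

**Agrachev, A. and Sarychev, A.** "Control in the Spaces of Ensembles of Points." *SIAM Journal on Control and Optimization*, 2020, 58(3); arXiv:1907.00905.

**Aloqeili, M.** "The Inverse Problem in Convex Optimization with Linear Constraints." *ESAIM: Control, Optimisation and Calculus of Variations*, 2017, 23(1), pp. 71–94.

**Bianchi, G. and Gruber, P. M.** "Characterizations of Ellipsoids." *Archiv der Mathematik*, 1987, 49, pp. 344–50.

**Debreu, G.** "Smooth Preferences." *Econometrica*, 1972, 40(4), pp. 603–15.

**Diamond, P. A. and Yaari, M.** "Implications of the Theory of Rationing for Consumer Choice under Uncertainty." *American Economic Review*, 1972, 62(3), pp. 333–43.

**Gorman, W. M.** "Community Preference Fields." *Econometrica*, 1953, 21(1), pp. 63–80.

**Hubicska, B., Matveev, V. S., and Muzsnay, Z.** "Almost All Finsler Metrics Have Infinite Dimensional Holonomy Group." *Journal of Geometric Analysis*, 2021, 31, pp. 6067–79.

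**Hulten, C. R.** "Divisia Index Numbers." *Econometrica*, 1973, 41(6), pp. 1017–25.

**Hurwicz, L. and Uzawa, H.** "On the Integrability of Demand Functions," in J. S. Chipman et al., eds., *Preferences, Utility, and Demand.* New York: Harcourt Brace Jovanovich, 1971.

**Malaney, P. N.** *The Index Number Problem: A Differential Geometric Approach.* Ph.D. thesis, Harvard University, 1996.

**Nagano, T.** "Linear Differential Systems with Singularities and an Application to Transitive Lie Algebras." *Journal of the Mathematical Society of Japan*, 1966, 18, pp. 398–404.

**Nguyen, T.** "A Response to Economics as Gauge Theory." 2021, arXiv:2112.03460.

**Nomizu, K. and Sasaki, T.** *Affine Differential Geometry.* Cambridge: Cambridge University Press, 1994.

**Olver, P. J.** *Equivalence, Invariants, and Symmetry.* Cambridge: Cambridge University Press, 1995.

**Partovi, M. H. and Caputo, M. R.** "A Complete Method of Comparative Statics for Optimization Problems (Unabbreviated Version)." 2013, arXiv:1310.7265.

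**Samuelson, P. A.** *Foundations of Economic Analysis.* Cambridge: Harvard University Press, 1947.

**Slutsky, E.** "Sulla Teoria del Bilancio del Consumatore." *Giornale degli Economisti e Rivista di Statistica*, 1915, 51, pp. 1–26.

**Sussmann, H. J.** "Orbits of Families of Vector Fields and Integrability of Distributions." *Transactions of the American Mathematical Society*, 1973, 180, pp. 171–88.
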